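# The number of semidefinite constraints in tensor approximations of the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Level $r$ of Dong's semidefinite hierarchy for the $n\times n$ completely positive cone lifts a matrix to a nonnegative symmetric tensor, and requires each of its $\Theta(r^{n-1})$ distinct slices to be positive semidefinite. We ask how many semidefinite constraints are needed if they may be placed on nonnegative combinations of slices, chosen independently of the objective. Fix $n\ge5$, so that the worst-case error of the full hierarchy has order $r^{-2}$. We show that $O((\log r)^{n-1})$ explicit constraints retain this order. For every $\gamma>0$, a number of constraints independent of $r$ gives error $O(r^{-2+\gamma})$, but no bounded number gives error $r^{-2+o(1)}$. For fixed $n\ge9$, error $O(r^{-2})$ requires $\Omega((\log r/\log\log r)^{\lfloor n/9\rfloor})$ constraints.

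**Keywords:** Completely positive cone, Symmetric tensor, Semidefinite relaxation, Error bound

**Mathematics Subject Classification:** 90C22, 90C20, 15A69, 15B48

## 1 Introduction

A real symmetric matrix is *completely positive* if it is a sum of matrices $xx^T$ with $x\ge0$, and *copositive* if its quadratic form is nonnegative on the nonnegative orthant. In order $n$ these matrices form dual cones $\mathcal C_n$ and $\mathcal C_n^*$. Optimization over either cone is NP-hard, so they are usually replaced by hierarchies of tractable cones.

Dong [Don13] described two such hierarchies by writing a matrix as the sum of all slices of a symmetric tensor of order $r+2$. Nonnegative tensors give a polyhedral cone $\mathcal T_n^r$. Nonnegative tensors with positive semidefinite slices give a smaller cone $\mathcal{TD}_n^r$. In Dong's numerical example the second hierarchy is far more accurate, but it costs one semidefinite constraint per slice.

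This suggests a question which, to our knowledge, has not been studied: *how many semidefinite constraints does this accuracy require?* The tensor offers a natural way to economize. One can add up the slices in groups, possibly with weights, and constrain only the resulting matrices. A single group containing all slices gives the positive semidefinite matrices in $\mathcal T_n^r$, while singleton groups give $\mathcal{TD}_n^r$. For fixed $n\ge5$, the worst-case errors of these two extremes have orders $r^{-1}$ and $r^{-2}$.

We show that very few constraints suffice to pass from one order to the other. Let $k_n(r,K)$ be the least number of nonnegative combinations of slices whose semidefiniteness guarantees error at most $K/r^2$. For $K_0(n)\le K\le\sqrt r$ we prove
$$
c_n\left(\frac{\log r}{\log K+\log\log r}\right)^{\lfloor n/9\rfloor}\le k_n(r,K)\le C_n\left(\frac{\log r}{\log K}\right)^{n-1},
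$$
with the upper bound for $n\ge5$ and the lower bound for $n\ge9$. Thus a polynomial number of constraints can be replaced by a polylogarithmic number, and the exponent of the logarithm must grow linearly with $n$. Taking $K=r^\gamma$ shows that a bounded number of constraints comes arbitrarily close to the exponent $2$. For every $n\ge5$, we show that no bounded number attains it.

Sections 2 and 3 give the notation and the two benchmark errors. Section 4 introduces the new cones and their dual certificates. The upper bound is proved in Section 5 and the lower bounds in Section 6. Section 7 discusses related work, and Section 8 interprets the results for standard quadratic programs.

## 2 Notation

We write $\mathcal S_n^+$ and $\mathcal N_n$ for the positive semidefinite and the entrywise nonnegative symmetric matrices, and $\mathcal D_n=\mathcal S_n^+\cap\mathcal N_n$. The all-ones vector is $e$ and the unit vectors are $e_i$. The operations $x\circ y$, $x/y$ and $\exp(x)$ act coordinatewise. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The Euclidean and spectral norms are denoted by $\|\cdot\|$.

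The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line. Numbered constants keep their values.

The *error* of a cone $\mathcal K$ with $\mathcal C_n\subseteq\mathcal K\subseteq\mathcal N_n$ is
$$
\operatorname{err}(\mathcal K):=\sup\Big\{\min_{Y\in\mathcal C_n}\|X-Y\|_1 \ \Big|\ X\in\mathcal K,\ e^TXe=1\Big\}.
$$
For copositive $M$ and $X\in\mathcal K$, the definition gives
$$
\langle M,X\rangle\ge-\operatorname{err}(\mathcal K)\,\|M\|_\infty\,e^TXe. \tag{1}
$$

The *Horn matrix* $H$ is defined by $z^THz=(\sum_{a=1}^5z_a)^2-4\sum_{a=1}^5z_az_{a+1}$, with indices modulo $5$. Its entries are $-1$ at cyclically adjacent pairs and $1$ elsewhere. It is copositive and does not lie in $\mathcal D_5^*$ [HN63]. Its form vanishes on all nonnegative combinations of $e_{a-1}+e_a$ and $e_a+e_{a+1}$.

## 3 The tensor hierarchies

Put $N=r+2$ and $\mathbb N^r(n)=\{1,\dots,n\}^r$. Let $\mathcal S_n^N$ be the space of symmetric tensors of order $N$ and dimension $n$. The *slices* of $Z\in\mathcal S_n^N$ are the matrices $Z^\beta=Z[\beta,:,:]$, $\beta\in\mathbb N^r(n)$, and $\mathbf{Collapse}(Z)=\sum_\beta Z^\beta$. Dong's cones are
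$$
\mathcal T_n^r=\{\mathbf{Collapse}(Z)\mid Z\ge0\},\qquad
\mathcal{TD}_n^r=\{\mathbf{Collapse}(Z)\mid Z^\beta\in\mathcal D_n\ \ \forall\beta\}.
$$
He proved that they are dual to the cones of de Klerk and Pasechnik [dKP02] and of Peña, Vera and Zuluaga [PVZ07], respectively. He also showed that $\mathcal T_n^r$ is generated by the matrices $mm^T-\mathbf{Diag}(m)$ with $m\in\mathbb Z_+^n$, $e^Tm=N$.

The bound $\operatorname{err}(\mathcal T_n^r)=O(1/r)$ is classical [DF80, BK02]. For $n\le4$ we have $\mathcal C_n=\mathcal D_n$ [Dia62], so one semidefinite constraint removes the error entirely. The next proposition gives the benchmarks for larger $n$. Its second part quantifies the scaling obstruction of [DDGH13].

**Proposition 1.** *For $n\ge5$ and $r\ge1$,*
$$
\operatorname{err}(\mathcal T_n^r\cap\mathcal S_n^+)\ge c/r,\qquad \operatorname{err}(\mathcal{TD}_n^r)\ge c/r^2 .
$$

*Proof.* Padding with zeros reduces both claims to $n=5$. Take $m=(\lceil N/2\rceil,\lfloor N/2\rfloor,0,0,0)^T$ and
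$$
X=\frac{mm^T-\mathbf{Diag}(m)}{N(N-1)}+3\sum_{a=1}^5(e_a+e_{a+1})(e_a+e_{a+1})^T\in\mathcal T_5^r .
$$
The first term is $\succeq-I$, and the second has least eigenvalue $6-6\cos(\pi/5)>1$. So $X\succeq0$. Since $e^TXe=61$ and $\langle H,X\rangle\le-1/N$, the first claim follows from (1).

For the second claim, index the coordinates by $0,\dots,4$. As $H\notin\mathcal D_5^*$, there is a positive definite $S$ with positive entries and $\langle H,S\rangle<0$. For $m\in\mathbb Z_+^4$ write $|m|=\sum m_i$ and $m!=\prod m_i!$. With the convention $e_0=0\in\mathbb Z^4$, set
$$
y_{e_i+e_j}=S_{ij}\quad(0\le i,j\le4),\qquad y_m=ab^{|m|-3}m!\quad(|m|\ge3).
$$
Let $S_p=(y_{p+e_i+e_j})_{i,j=0}^4$, so that $S_0=S$. For $|p|\ge1$ and $v=p+e$, the block of $S_p$ with $i,j\ge1$ is
$$
ab^{|p|-1}p!\,(vv^T+\mathbf{Diag}(v))\succ0.
$$
Choose $a$ so large that $S_p\succeq0$ for $|p|=1$, and then $b$ so large that $S_p\succeq0$ for $|p|=2$. For $|p|\ge3$, the matrix $S_p$ is a positive multiple of $\binom{1}{bv}\binom{1}{bv}^T$ plus a nonnegative diagonal matrix. Hence every $S_p$ lies in $\mathcal D_5$.

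Define $Z[\alpha]=\delta^{|m|}y_m$, where $m$ counts the indices $1,\dots,4$ in $\alpha$. With $D=\mathbf{Diag}(1,\delta,\delta,\delta,\delta)$, the slices of $Z$ are $\delta^{|p|}DS_pD$. Therefore $X=D\tilde SD\in\mathcal{TD}_5^r$, where
$$
\tilde S=\sum_{|p|\le r}\frac{r!}{(r-|p|)!\,p!}\,\delta^{|p|}S_p,\qquad \|\tilde S-S\|_\infty\le\sum_{t\ge1}(Cr\delta)^t .
$$
Take $r\delta$ to be a small constant. Then $e^TXe\le C$, and the copositive matrix $M=\delta^2D^{-1}HD^{-1}$ satisfies $\|M\|_\infty=1$ and $\langle M,X\rangle=\delta^2\langle H,\tilde S\rangle\le-c/r^2$. Apply (1). □

## 4 Weighted collapses and their duals

A *weight* is a nonzero function $w:\mathbb N^r(n)\to\mathbb R_+$. Put
$$
\mathbf{Collapse}_w(Z):=\sum_\beta w(\beta)Z^\beta .
$$
For a list of weights $W=(w_1,\dots,w_k)$, define
$$
\mathcal T_n^r(W):=\big\{\mathbf{Collapse}(Z)\ \big|\ Z\in\mathcal S_n^N,\ Z\ge0,\ \mathbf{Collapse}_{w_j}(Z)\succeq0\ \ (1\le j\le k)\big\}.
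$$
This description has $k$ semidefinite constraints of order $n$, and $\mathcal{TD}_n^r\subseteq\mathcal T_n^r(W)\subseteq\mathcal T_n^r$. The number $k_n(r,K)$ is the least length of a list $W$ with $\operatorname{err}(\mathcal T_n^r(W))\le K/r^2$.

Each weight gives a form $g_j(x)=\sum_\beta w_j(\beta)x_{\beta_1}\cdots x_{\beta_r}$ with nonnegative coefficients. These forms are the multipliers in the dual certificates.

**Lemma 1.** *Suppose $\operatorname{err}(\mathcal T_n^r(W))\le\varepsilon$. For every copositive $M$ there are $P_1,\dots,P_k\succeq0$ and a form $g_0$ of degree $N$ with nonnegative coefficients such that*
$$
(e^Tx)^r\big(x^TMx+\varepsilon\|M\|_\infty(e^Tx)^2\big)=g_0(x)+\sum_{j=1}^kg_j(x)\,x^TP_jx .
$$

*Proof.* By (1), the functional $Z\mapsto\langle M+\varepsilon\|M\|_\infty ee^T,\mathbf{Collapse}(Z)\rangle$ is nonnegative on feasible tensors. Since $\mathbf{Collapse}_{w_j}(x^{\otimes N})=g_j(x)xx^T$, the tensor $\int_{[0,1]^n}x^{\otimes N}dx$ is strictly feasible. By conic duality the functional equals
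$$
\langle Z_0,Z\rangle+\sum_j\langle P_j,\mathbf{Collapse}_{w_j}(Z)\rangle
$$
for some $Z_0\ge0$ and $P_j\succeq0$. Evaluate at $Z=x^{\otimes N}$. □

## 5 A hierarchy with few semidefinite constraints

We group slices according to the orders of magnitude of their index counts. Within a group, the frequent indices will contribute no error at all. This follows from a quantitative version of the factor rotations used to describe the interior of $\mathcal C_n$ in [DS08, Dic10]. No rank assumption is needed.

Put $\eta=1/(16n(n^2+1)^4)$.

**Lemma 2.** *Let $0<\tau\le1$, $1\le n'\le n$ and $Y\in\operatorname{conv}\{ff^T\mid f\in[\tau,1]^{n'}\}$. Every $S\succeq0$ with $\|S-Y\|_\infty\le\eta\tau^4$ is completely positive.*

*Proof.* By Carathéodory's theorem, $Y=\sum_{l=0}^{n^2}b_lb_l^T$ with $b_l\in[0,1]^{n'}$ and $b_0\ge\tau(n^2+1)^{-1/2}e$. Let $b=b_0/n$ and $\sigma=\tau/(n^2+1)$. Then $b\ge\sigma e$ and
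$$
Y=\sum_{l=1}^{n^2}(bb^T+b_lb_l^T).
$$
Choose an acute angle $\varphi$ with $\sin\varphi=\sigma/4$, and replace each pair $(b,b_l)$ by
$$
(b\cos\varphi-b_l\sin\varphi,\ \ b\sin\varphi+b_l\cos\varphi).
$$
This gives $Y=BB^T$, where $B$ has $2n^2$ columns and all its entries are at least $\sigma^2/4$.

Write $B=Y^{1/2}U$ with $UU^T=I$. Positive semidefinite matrices satisfy $\|S^{1/2}-Y^{1/2}\|\le\|S-Y\|^{1/2}$ [Bha97, Theorem X.1.1]. Hence
$$
\|S^{1/2}U-B\|\le(n\eta\tau^4)^{1/2}=\sigma^2/4.
$$
So $S^{1/2}U$ is a nonnegative factor of $S$. □

The remaining indices can be attached at a cost controlled by their diagonal entries.

**Lemma 3.** *Let $S\in\mathcal D_n$, $F\subseteq\{1,\dots,n\}$ and $0<\tau\le1$. If $F\neq\emptyset$, suppose that there are numbers $a_i>0$ and a matrix $Y$ as in Lemma 2 with*
$$
|S_{ij}/(a_ia_j)-Y_{ij}|\le\eta\tau^4/2\qquad(i,j\in F).
$$
*Then some $S'\in\mathcal C_n$ satisfies $\|S-S'\|_1\le C\tau^{-4}\sum_{j\notin F}S_{jj}$.*

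*Proof.* Our matrix $S'$ will agree with $S$ in all rows and columns indexed by $F$. We may therefore rescale these and assume $a_i=1$. Then $S_{ii}\le2$ for $i\in F$.

Let $\kappa=\eta\tau^4/(4n)$. For each $j\notin F$ with $S_{jj}>0$, put $v_j=(S_{ij})_{i\in F}/\sqrt{S_{jj}}$. The other rows outside $F$ vanish. By Schur complements $v_jv_j^T\preceq S_{FF}$, so also $\|v_jv_j^T\|_\infty\le2$. Thus $S_{FF}-\kappa\sum_jv_jv_j^T$ is positive semidefinite and within $\eta\tau^4$ of $Y$ entrywise. By Lemma 2 it is completely positive.

Pad this matrix with zeros and add $\sum_ju_ju_j^T$, where $u_j$ equals $\sqrt\kappa\,v_j$ on $F$, equals $\sqrt{S_{jj}/\kappa}$ at $j$, and vanishes elsewhere. The result $S'$ is completely positive. It differs from $S$ only on the block complementary to $F$, where it equals $\mathbf{Diag}(S_{jj}/\kappa)$. Hence $\|S-S'\|_1\le(n+1/\kappa)\sum_{j\notin F}S_{jj}$. □

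We can now define the groups. Let $r\ge2$, $A\ge2$ and $s=\lfloor N/2\rfloor$, so that $2\le s\le r$. For $\beta\in\mathbb N^r(n)$, let $p_i$ count the occurrences of $i$ among $\beta_1,\dots,\beta_s$. The *type* of $\beta$ is the vector $t$ with
$$
t_i=\lfloor\log_A(1+p_i)\rfloor .
$$
Let $W_A$ consist of the indicator functions of the types that occur.

**Theorem 1.** *For all $n\ge1$, $r\ge2$ and $A\ge2$,*
$$
|W_A|\le C\Big(1+\frac{\log r}{\log A}\Big)^{n-1},\qquad \operatorname{err}(\mathcal T_n^r(W_A))\le\frac{CA^{12}}{r^2}.
$$

*Proof.* Each $t_i$ takes at most $2+\log_Ar$ values. Some index has $p_i\ge s/n$, and for such an index $t_i$ takes at most $2+\log_2n$ values. This bounds $|W_A|$.

Let $X=\mathbf{Collapse}(Z)$ with $Z$ feasible and $e^TXe=1$. Then $Z$ is the law of an exchangeable sequence of $N$ indices. Let $p$ and $m$ be the count vectors of its first $s$ and last $s$ terms, and let $t$ be the type determined by $p$. Put
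$$
\tau=\frac1{4A},\qquad a_i=2A^{t_i+1},\qquad d_i=\operatorname{dist}(m_i,[\tau a_i,a_i]).
$$

The interval $[\tau a_i,a_i]$ contains $[(1+p_i)/2,\,2(1+p_i)]$. Condition on $u=p_i+m_i$. Then $d_i\le u+1$, and $d_i>0$ forces $|m_i-u/2|\ge u/6$. The variable $m_i$ is hypergeometric with mean $u/2$. By Hoeffding's inequality for sampling without replacement [Hoe63], this deviation has probability at most $2\exp(-u/18)$. Therefore
$$
\mathbb E\,d_i^2\le\sup_{u\ge0}2(u+1)^2\exp(-u/18)\le C. \tag{2}
$$

Fix a type $t$ of probability $\pi_t>0$, and write $\mathbb E_t$ for conditional expectation. Let $X^t$ be the sum of the slices of type $t$. The last $s$ terms remain exchangeable after conditioning, so
$$
S:=\frac{s(s-1)}{\pi_t}X^t=\mathbb E_t\big[mm^T-\mathbf{Diag}(m)\big].
$$
The constraint for type $t$ gives $S\in\mathcal D_n$.

Set $\theta=\eta\tau^4/10$ and $F=\{i\mid 1+\mathbb E_td_i^2\le\theta^2a_i^2\}$. For $i\in F$ let $f_i$ be the point of $[\tau,1]$ nearest to $m_i/a_i$, and let $Y=\mathbb E_t\,ff^T$. On $F$ we have $\mathbb E_t(m_i/a_i-f_i)^2\le\theta^2$ and $1/a_i\le\theta$. By Cauchy–Schwarz,
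$$
|S_{ij}/(a_ia_j)-Y_{ij}|\le2\theta+\theta^2+\theta(1+\theta)\le\eta\tau^4/2\qquad(i,j\in F).
$$
For $j\notin F$, the inequality $m_j\le a_j+d_j$ gives $S_{jj}\le4\theta^{-2}(1+\mathbb E_td_j^2)$. By Lemma 3, the distance from $X^t$ to $\mathcal C_n$ is at most
$$
\frac{CA^{12}}{s(s-1)}\,\pi_t\sum_j(1+\mathbb E_td_j^2).
$$
Sum over $t$ and use (2). □

## 6 Lower bounds on the number of constraints

Throughout this section, $W$ is a list of $k\ge1$ weights with $\operatorname{err}(\mathcal T_n^r(W))\le K/r^2$, where $K\ge1$.

We apply Lemma 1 to many rescalings of the Horn form. Near a zero of the form, some semidefinite term must supply its curvature. That term cannot vanish on all the zeros, because their signs are inconsistent around the 5-cycle. Its multiplier must therefore fall off in certain directions, and one multiplier can do so at only a small fraction of the scales.

Take a set $V$ of at most $n$ coordinates, two of which are named $0$ and $*$. Give each $v\in V$ a *class* $a(v)\in\{1,\dots,5\}$, and put
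$$
h_{vv'}=H_{a(v)a(v')},\qquad Q(z)=\sum_{v,v'\in V}h_{vv'}z_vz_{v'} .
$$
Thus $Q$ is the Horn form evaluated at the five class sums of $z$.

A *test point* is a positive vector $x\in\mathbb R^V$ with $x_0=r$ and $e^Tx\le2r$. A *scale* is a vector $b\in\mathbb R^V$ with $1\le b_*=\min_vb_v$. For a test point and a scale, write
$$
z=x/b,\qquad \delta=\delta(x,b)=\sqrt{Q(z)+K/b_*^2}.
$$

The following lemma contains all that we use about the weights. Since they may oscillate rapidly, its proof begins by shifting the test points to a generic position.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal X$ and $\mathcal B$ be finite nonempty sets of test points and scales. Let $T\ge8kn^2|\mathcal X||\mathcal B|$ be an integer and $0<\rho\le1/3$. Then there are numbers $G_j(x)\ge0$ and vectors $\ell^{j,b}\in\mathbb R^V$ such that, for all $x\in\mathcal X$ and $b\in\mathcal B$:*

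*(a) For all $1\le j\le k$ and $v\in V$,*
$$
G_j(x)\,|\ell^{j,b}_v|\le C_0(1+T\delta/z_v).
$$

*(b) For all $1\le j\le k$ and $v\ne v'$, there is $\kappa\in[1/2,2]$ with*
$$
G_j(x)\,\big|\ell^{j,b}_v-\kappa h_{vv'}\ell^{j,b}_{v'}\big|\le C_0\Big(\rho+\frac{T\delta}{\rho\min(z_v,z_{v'})}\Big).
$$

*(c) If $z_*=1$ and $\delta\le1/(C_0k\sqrt{b_*})$, then $G_j(x)\,\ell^{j,b}_*\ge1/(C_0k)$ for some $j$.*

*Proof.* All constants in this proof are absolute. Set the variables outside $V$ to zero, and let $\hat g_j(x)=g_j(x)/(e^Tx)^r$.

*A generic shift.* For each pair $(x,b)$, consider the at most $n^2$ directions
$$
q=e_v/2,\qquad q=\rho\min(z_v,z_{v'})\big(e_v/z_v-h_{vv'}e_{v'}/z_{v'}\big)\quad(v\ne v'). \tag{3}
$$
For $1\le j\le k$, call $\zeta\in[0,1]^V$ *bad* for $(j,x,q)$ if
$$
\hat g_j\big(x\circ\exp(\zeta+iq/T)\big)<\hat g_j\big(x\circ\exp(\zeta)\big)\quad\text{for all integers }0<|i|\le T .
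$$
Two bad points cannot differ by such a vector $iq/T$. So the translates of the bad set by $iq/T$, $0\le i\le T$, are disjoint. They lie in a box of volume at most $4$, so the bad set has volume at most $4/T$. There are at most $T/8$ triples $(j,x,q)$, and hence some $\zeta$ is bad for none. Fix it and define
$$
G_j(x)=\hat g_j(x\circ\exp(\zeta))^{1/2}.
$$

*The certificate.* For $b\in\mathcal B$ let $\bar b=b\circ\exp(\zeta)$. Apply Lemma 1 to $M_{vv'}=h_{vv'}/(\bar b_v\bar b_{v'})$, padded with zeros, and substitute the vector $\bar b\circ y$. We obtain matrices $B_j$, depending on $b$, with
$$
Q(y)+\omega(y)=\phi_0(y)+\sum_{j=1}^k\phi_j(y)\|B_jy\|^2,\qquad \phi_j(y)=\hat g_j(\bar b\circ y). \tag{4}
$$
Here $\omega(y)=Kr^{-2}\|M\|_\infty(\bar b^Ty)^2$, which is at most $CK/b_*^2$ when $0<y\le2z$. Also $\phi_j(z)=G_j(x)^2$ for $j\ge1$. Choose a unit vector $\nu_j$ with $\nu_j^TB_je_*=\|B_je_*\|$, and put $\ell^{j,b}=B_j^T\nu_j$.

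*Proof of (a) and (b).* Fix $j$ and a direction $q$ from (3). By the choice of $\zeta$, there is $0<|i|\le T$ such that $z+u:=z\circ\exp(iq/T)$ satisfies $\phi_j(z+u)\ge\phi_j(z)$. Since $|u|\le z$ coordinatewise, we have $Q(z-u)\ge0$, and so $Q(z+u)\le2Q(z)+2Q(u)$. As $u$ has at most two nonzero entries, $Q(u)$ is a square. Evaluating (4) at $z$ and $z+u$ gives
$$
G_j(x)\|B_ju\|\le C\big(\delta+\sqrt{Q(u)}\big). \tag{5}
$$

For the first direction in (3), $u=u_ve_v$ with $|u_v|\ge z_v/(4T)$. Dividing (5) by $|u_v|$ proves (a).

For the second direction, put $\theta=i\rho\min(z_v,z_{v'})/T$. Then
$$
u_v=\theta(1+\epsilon_1),\qquad u_{v'}=-h_{vv'}\theta(1+\epsilon_2),\qquad|\epsilon_1|,|\epsilon_2|\le\rho .
$$
So $\sqrt{Q(u)}\le2\rho|\theta|$. Dividing (5) by $|u_v|$ proves (b), with $\kappa=(1+\epsilon_2)/(1+\epsilon_1)$.

*Proof of (c).* Let $\xi=b_*^{-1/2}\le1$ and $z^{(i)}=z+(\exp(-i\xi)-1)e_*$ for $i=0,1,2,3$. The distances between these four collinear points lie between $c\xi$ and $C\xi$.

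The sums $\sigma_i=\bar b^Tz^{(i)}$ have the form $\sigma+\bar b_*\exp(-i\xi)$, with $\sigma\ge r$ and $\bar b_*\le3b_*$. Hence, for $i=1,2$,
$$
\frac{\sigma_{i-1}\sigma_{i+1}}{\sigma_i^2}\le1+\frac{3b_*(2\cosh\xi-2)}{r}\le1+\frac6r .
$$
Every $g_j$ has nonnegative coefficients. Together with Cauchy–Schwarz, this yields
$$
\phi_j(z^{(i)})^2\le C\,\phi_j(z^{(i-1)})\,\phi_j(z^{(i+1)})\qquad(0\le j\le k,\ \ i=1,2). \tag{6}
$$

Write $Q(z+te_*)=Q(z)+\alpha t+t^2$. Nonnegativity at $t=\pm\delta$ gives $|\alpha|\le2\delta$. Recall that $\delta\le\xi/(C_0k)$, and take $C_0$ large. The left side of (4) is then at most $C\delta^2$ at $z^{(0)}$, and lies between $c\xi^2$ and $C\xi^2$ at the other three points. By (6), $\phi_0(z^{(1)})\le C\delta\xi$. So some $j\ge1$ satisfies
$$
\phi_j(z^{(1)})\|B_jz^{(1)}\|^2\ge c\xi^2/k . \tag{7}
$$
In particular $\phi_j$ is positive at all positive points.

The point $z^{(1)}$ is an affine combination of $z^{(2)}$ and $z^{(3)}$ with bounded coefficients. Thus $\|B_jz^{(1)}\|\le C\|B_jz^{(i)}\|$ for some $i\in\{2,3\}$. For this $i$, relations (6), (4) and (7) give
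$$
c\left(\frac{\phi_j(z^{(1)})}{\phi_j(z)}\right)^{i-1}\le\frac{\phi_j(z^{(i)})}{\phi_j(z^{(1)})}\le Ck .
$$
Hence $\phi_j(z^{(1)})\le Ck\,\phi_j(z)$, and (7) implies $G_j(x)\|B_jz^{(1)}\|\ge c\xi/k$. On the other hand, $G_j(x)\|B_jz\|\le C\delta\le C\xi/(C_0k)$. Subtracting gives $G_j(x)\|B_je_*\|\ge c/k$ when $C_0$ is large. □

Our first use of the lemma is quantitative.

**Theorem 2.** *Let $n\ge9$ and $d=\lfloor n/9\rfloor$. If $k\ge1$ weights give error at most $K/r^2$, where $K\ge1$, then*
$$
\log r\le Ck^{1/d}\log(2kK).
$$

*Proof.* Let $V=\{0,*\}\cup U$, with $a(0)=1$ and $a(*)=2$. The set $U$ consists of five blocks $I_1,I_2,I_3,O_1,O_3$ of size $d$ and two blocks $O_4,O_5$ of size $2d-1$. The subscript of a block is the class of its elements. Thus $|V|=9d$.

Choose large constants $C_1,C_2,C_3$, in this order, and set
$$
L=\lceil C_1k^{1/d}\rceil,\quad T=8kn^2L^{2|U|},\quad \rho=\frac1{C_2k^2T},\quad A=\frac{C_3KT}{\rho^2},\quad\lambda=A^2 .
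$$
Since $\log A=O(\log(2kK))$, it suffices to derive a contradiction from $r\ge nA^{8L}$. Below, $C$ does not depend on $C_1,C_2,C_3$.

Let $z^0$ equal $1$ at $*$, $1/d$ on the $I$-blocks, and $1/\lambda$ elsewhere. Its class sums are $(1,2,1,0,0)+O(1/\lambda)$, so $Q(z^0)\le C/\lambda$. For $s\in\{0,\dots,L-1\}^U$ define
$$
b(s)_0=\lambda r,\qquad b(s)_*=A,\qquad b(s)_v=A\lambda^{4s_v}\ \ (v\in U),\qquad x(s)=b(s)\circ z^0 .
$$
These are scales and test points, and we apply Lemma 4 to them.

*Labels.* Fix $s$. As $\delta(x(s),b(s))\le C\sqrt K/A$, part (c) provides $j$ such that $\ell=\ell^{j,b(s)}$ satisfies
$$
G_j(x(s))\,\ell_*\ge1/(C_0k). \tag{8}
$$
For $v\in I_2$ and $v'=*$, the right side of (b) at $x(s)$ is at most $2C_0\rho$. Together with (8), this gives $\ell_v\ge\ell_*/4$ on $I_2$.

Call $v\in O_4\cup O_5$ *low* if $\ell_v<\ell_*/16$, and *high* otherwise. Choose disjoint sets $J_1,\dots,J_d\subseteq U$ by the first applicable rule.

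1. If $O_5$ has at least $d$ low elements, each $J_i$ consists of one of them and one element from each of $I_1,I_2,O_1$.
2. If $O_4$ has at least $d$ low elements, each $J_i$ consists of one of them and one element from each of $I_2,I_3,O_3$.
3. Otherwise both blocks have at least $d$ high elements, and each $J_i$ consists of a high element of $O_4$ and a high element of $O_5$.

In the three cases, the restriction of $z^0$ to any $J_i$ has class sums
$$
(\tfrac1d+\tfrac1\lambda,\tfrac1d,0,0,\tfrac1\lambda),\qquad(0,\tfrac1d,\tfrac1d+\tfrac1\lambda,\tfrac1\lambda,0),\qquad(0,0,0,\tfrac1\lambda,\tfrac1\lambda),
$$
respectively. So $Q$ vanishes on all nonnegative combinations of these $d$ restrictions.

Moreover, every $J_i$ contains a pair $v,v'$ with
$$
|\ell_v-\kappa h_{vv'}\ell_{v'}|\ge\ell_*/16\qquad\text{for all }\kappa\in[1/2,2]. \tag{9}
$$
In cases 1 and 2, take $v$ low and $v'\in I_2$, for which $h_{vv'}=1$. In case 3 take the two high elements, for which $h_{vv'}=-1$.

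Give $s$ the label $(j,J_1,\dots,J_d)$. There are at most $Ck$ labels.

*Comparison of points with the same label.* Suppose $s$ and $s'$ have the same label and
$$
s'-s=\sum_it_i\mathbf 1_{J_i},\qquad t\in\mathbb Z^d\setminus\{0\}. \tag{10}
$$
Consider the pair $(x(s'),b(s))$. Its vector $z$ is obtained from $z^0$ by multiplying the coordinates in each $J_i$ by $\lambda^{4t_i}$.

If $t\le0$, then $z\le z^0$, $z_*=1$ and $\delta\le C$. By (a) and (8),
$$
G_j(x(s'))\le CkT\,G_j(x(s)). \tag{11}
$$

Otherwise, let $t_i\ge1$ be the largest entry of $t$. Then $z=\lambda^{4t_i}u+u'$, where $u,u'\in[0,1]^V$ and $Q(u)=0$. Hence $\delta\le C\lambda^{2t_i}$, whereas $z_v\ge\lambda^{4t_i-1}$ on $J_i$. For pairs in $J_i$, the right side of (b) is therefore at most $C_0(\rho+CT/(\rho\lambda))\le2C_0\rho$. By (9) and (8),
$$
G_j(x(s'))\le Ck\rho\,G_j(x(s)). \tag{12}
$$

The same alternatives hold with $s$ and $s'$ interchanged, and at least one of $t,-t$ has a positive entry. Multiplying the two inequalities gives $1\le Ck^2T\rho=C/C_2$, which is false for large $C_2$. So (10) never holds for two points with the same label.

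*Counting.* Let $\Omega$ be the set of points with a given label. Its translates by $\sum_it_i\mathbf 1_{J_i}$, $t\in\{0,\dots,L-1\}^d$, are disjoint subsets of $\{0,\dots,2L-1\}^U$. Hence $|\Omega|\le2^{|U|}L^{|U|-d}$. Summing over the labels gives $L^d\le Ck$, which is false for large $C_1$. □

With only five coordinates we obtain a qualitative bound. We use the following case of Gallai's theorem [GRS90]. For any number of colours there is $L$ such that every colouring of $\{0,\dots,L-1\}^2$ contains a monochromatic *corner*
$$
P=(p,q),\qquad P'=(p+\nu,q),\qquad P''=(p,q+\nu),\qquad\nu\ge1 .
$$

**Theorem 3.** *For every $n\ge5$ and $k\ge1$ there is $\gamma>0$ such that, for all sufficiently large $r$, every list $W$ of $k$ weights satisfies $\operatorname{err}(\mathcal T_n^r(W))>r^{-2+\gamma}$.*

*Proof.* Let $V=\{0,*,3,4,5\}$, with classes $1,\dots,5$ in this order. Take $L$ from Gallai's theorem for $2^k$ colours. With a large constant $C_4$, set
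$$
T=8kn^2L^5,\qquad\Gamma=C_4kT,\qquad\rho=1/(16C_0^2k\Gamma).
$$
Next choose $\mu\ge2$ large, and then $C_5$ large, both depending only on $n$ and $k$. Put $A=C_5K$ and $\lambda=A^2$. We show that error at most $K/r^2$ is impossible if $r\ge4\lambda^{2L}$. Taking $K=r^\gamma$ with $\gamma=1/(5L)$ then proves the theorem.

Use the test points
$$
x(p,q)=(r,\ A\mu^q,\ \lambda^{q+1},\ \lambda^{p+q+1},\ \lambda\mu^p).
$$
For each corner let $R=\mu^\nu$ and $\epsilon=R/\lambda^\nu$. Define a scale $b$ by the first of the following equations; the other two then hold as well:
$$
\frac{x(P)}b=(2,1,2\epsilon,\epsilon,1),\qquad\frac{x(P')}b=(2,1,2\epsilon,R,R),\qquad\frac{x(P'')}b=(2,R,2R,R,1).
$$
Apply Lemma 4, and write $G_j(P)$ for $G_j(x(P))$. Colour a grid point $P$ by the set of all $j$ such that
$$
G_j(P^-)\le\Gamma\,G_j(P)\quad\text{for all grid points }P^-\le P .
$$
Fix a monochromatic corner and its scale $b$.

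At $P$ we have $\delta^2\le(C\mu+K)/A^2$ and $b_*\le A\mu^L$. For large $C_5$, part (c) gives $j$ such that $\ell=\ell^{j,b}$ satisfies $G_j(P)\ell_*\ge1/(C_0k)$. For the pairs $(0,*)$ and $(5,*)$, the right side of (b) is at most $2C_0\rho$. Hence
$$
\ell_0\le-\ell_*/4,\qquad\ell_5\ge\ell_*/4 .
$$

At every $P^-\le P$ we have $z_0=2$ and $\delta\le C$. Part (a) with $v=0$ gives $G_j(P^-)\ell_*\le CT$. So $j$ belongs to the colour of $P$, provided $C_4$ is large. It then belongs to the colours of $P'$ and $P''$ too, and consequently
$$
G_j(P')\ell_*,\ \ G_j(P'')\ell_*\ \ge\ 1/(C_0k\Gamma).
$$

At both of these points $\delta\le C\sqrt R$. Apply (b) to the pair $(4,*)$ at $P''$ and to the pair $(4,5)$ at $P'$. The right sides are at most $C_0(\rho+CT/(\rho\sqrt\mu))\le2C_0\rho$. So, for some $\kappa,\kappa'\in[1/2,2]$,
$$
|\ell_4-\kappa\ell_*|\le\ell_*/8,\qquad|\ell_4+\kappa'\ell_5|\le\ell_*/8 .
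$$
The first inequality gives $\ell_4\ge3\ell_*/8$. As $\ell_*,\ell_5>0$, this contradicts the second. □

We now collect the bounds announced in the introduction.

**Corollary 1.** *Fix $n\ge5$. Then $\operatorname{err}(\mathcal{TD}_n^r)$ and $\operatorname{err}(\mathcal T_n^r(W_2))$ both have order $r^{-2}$. Moreover, there is $K_0=K_0(n)$ such that for $K_0\le K\le\sqrt r$,*
$$
k_n(r,K)\le C\left(\frac{\log r}{\log K}\right)^{n-1}.
$$
*If $n\ge9$, then in the same range*
$$
k_n(r,K)\ge c\left(\frac{\log r}{\log K+\log\log r}\right)^{\lfloor n/9\rfloor}.
$$

*Proof.* The first statement follows from Proposition 1 and Theorem 1. For the upper bound, take $A=K^{1/13}$ in Theorem 1.

For the lower bound, Proposition 1 shows that $k=k_n(r,K)\ge1$ when $K_0$ is large. If $k\ge(\log r)^{\lfloor n/9\rfloor}$ there is nothing to prove. Otherwise $\log(2kK)\le C(\log K+\log\log r)$, and Theorem 2 applies. □

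## 7 Relation with other hierarchies

Fast convergence is known when the order of the semidefinite blocks grows with the level. Fang and Fawzi [FF21] proved the rate $O(r^{-2})$ on the sphere, which applies to Parrilo's hierarchy [Par00]. The rate $O(r^{-4})$ for sums of squares under a constraint qualification was announced in [BGH+26]. For quantum separability, Zeiss and Berta [ZB26] report that one partial transpose constraint attains the optimal rates, but the size of that constraint grows with the level. In Theorem 1 all blocks have order $n$, and their total size is polylogarithmic in $r$.

The closest constructions are those that add semidefinite blocks of bounded order to a linear hierarchy, by Lasserre, Toh and Yang [LTY17] and by Mai, Magron, Lasserre and Toh [MMLT22]. We know of no earlier upper or lower bound on the number of such blocks needed to reach a given rate beyond that of the linear hierarchy.

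Several tools in our proofs come from elsewhere. Approximating an exchangeable law through its empirical counts goes back to Diaconis and Freedman [DF80]. Conditioning on some coordinates before rounding is standard for semidefinite hierarchies [BRS11]. Ramsey arguments were used by Fawzi [Faw19] and Averkov [Ave19] to bound the order of the blocks in exact lifts, whereas Theorem 3 concerns the number of blocks in approximate ones.

## 8 An application to standard quadratic programs

For a symmetric matrix $M$, consider
$$
p^*(M)=\min\{x^TMx\mid x\ge0,\ e^Tx=1\}
$$
and its lower bound
$$
p_W(M)=\min\{\langle M,X\rangle\mid X\in\mathcal T_n^r(W),\ e^TXe=1\}.
$$

**Proposition 2.** *For every list of weights $W$,*
$$
\operatorname{err}(\mathcal T_n^r(W))\le\sup_{\|M\|_\infty\le1}\big(p^*(M)-p_W(M)\big)\le2\operatorname{err}(\mathcal T_n^r(W)).
$$

*Proof.* For the upper bound, apply (1) to the copositive matrix $M-p^*(M)ee^T$. For the lower bound, norm duality shows that the distance from $X$ to $\mathcal C_n$ is the maximum of $-\langle M,X\rangle$ over copositive $M$ with $\|M\|_\infty\le1$. Every such $M$ has $p^*(M)\ge0$. □

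Our results therefore describe the worst-case gap for these programs. For example, fix $n\ge9$ and $0<\gamma\le1/2$. As $r\to\infty$, the least number of weighted collapses that guarantees a gap of at most $r^{-2+\gamma}\|M\|_\infty$ for all $M$ stays between $c\gamma^{-\lfloor n/9\rfloor}$ and $C\gamma^{-(n-1)}$.

## 9 Conclusion and future work

In fixed dimension, the worst-case accuracy of Dong's semidefinite hierarchy is retained by polylogarithmically many sums of slices. For $n\ge9$ the least possible number is $(\log r)^{\Theta(n)}$ as $r\to\infty$, even when arbitrary nonnegative weights are allowed.

We have not determined the exact exponent, which our bounds place between $\lfloor n/9\rfloor$ and $n-1$. For $5\le n\le8$ we have shown only that the number must be unbounded. Our construction also keeps the $\Theta(r^{n-1})$ nonnegative variables of $\mathcal T_n^r$, and its constants are large. It would be useful to know whether grouping slices gives comparable savings when $r$ is small relative to $n$.
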